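# RAPID Stalls: Exact Rescaling Cancels Acceleration by Momentum and by Long Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which acceleration techniques survive the line search of Zhang and Saligrama's RAPID algorithms, which replaces each iterate $x$ by its best multiple $\theta x$. This search never increases the objective. We prove that it nevertheless cancels acceleration by long steps, and also acceleration by momentum built from the rescaled iterates. Over all predetermined positive step sizes and nonnegative momentum weights, the best worst-case error after $T$ iterations on $L$-smooth convex functions is $\Theta(L\|x^*\|^2/T)$. Without the search, step sizes alone achieve the order $T^{-1.27\ldots}$ and momentum achieves $T^{-2}$. More precisely, only the iterations after the last use of momentum improve the worst case. Consequently RAPID-II with exact search, the fastest variant in the original experiments, has no worst-case convergence rate. We also give a strongly convex function of two variables on which it cycles forever.

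## 1 Introduction

Gradient methods are the standard tools for large convex problems. We consider the smooth problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is convex and $L$-smooth (its gradient is $L$-Lipschitz), with a minimizer $x^*$ and minimum value $f^*$. All methods start at the origin, and all norms are Euclidean.

Zhang and Saligrama [1] proposed to follow every gradient step by a search over the multiples of the new point. The search is often cheap, and it gave clear speed-ups in their experiments. Related results are also favorable. Gao and Petrova [10] used the same search to improve the guarantee of a greedy method to $O(1/T)$. Luner and Grimmer [11] showed that scaling the final iterate of gradient descent improves its worst-case error.

Gradient descent with step size $1/L$ has worst-case error $L\|x^*\|^2/(4T+2)$ [12]. Two mechanisms improve this order using coefficients fixed in advance.

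**(i) Momentum.** Nesterov's method [2] and FISTA [3] extrapolate from the last two iterates and achieve $O(1/T^2)$. The search is combined with momentum in two ways in [1]. RAPID-I also remembers the point from before the search, as monotone FISTA [4] does, and keeps the $O(1/T^2)$ bound. RAPID-II extrapolates from the rescaled iterates alone. It performed best in the experiments of [1], but the bound given for it contains terms of uncontrolled sign and does not establish convergence.

**(ii) Long steps.** Without momentum, the silver schedule of Altschuler and Parrilo [5] and related schedules [6] achieve $O(T^{-\log_2(1+\sqrt2)})$. Following lower bounds of Ma and Chen [7] and Ye and Liu [8], Jeong and Hong [9] proved that this rate is optimal for predetermined step sizes.

To our knowledge, no one has asked what the best achievable rate becomes once the search is added. We determine it.

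### 1.1 Our Contributions

Our first contribution is a lower bound for every schedule of positive step sizes and nonnegative momentum weights on the rescaled iterates $w_t$. Cut the iterations into *runs* after each use of momentum, and let $\ell(t)$ be the length of the run containing $t$. Theorem 1 gives one function on which

$$f(w_t)-f^*\ \ge\ \frac{L\|x^*\|^2}{200\,\ell(t)}\qquad\text{for all }t=1,\dots,T.\tag{2}$$

Without momentum $\ell(t)=T$, so no step-size schedule accelerates. This bound is polynomially larger than the sharp bound of [9] for plain gradient descent. For RAPID-II we have $\ell(t)\le2$, so even its best iterate can have error $L\|x^*\|^2/400$, however large $T$ is.

Our second contribution is that (2) is sharp at the last iterate, up to the constant, for every placement of the momentum (Theorem 2). For step size $1/L$ without momentum we also find the leading constant. The worst-case error is $(1+o(1))L\|x^*\|^2/T$, which is four times the error without the search.

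Our third contribution is an explicit failure in the plane (Proposition 1). The functions behind (2) depend on $T$ and send the iterates very far from the origin. For RAPID-II neither feature is needed: on one fixed strongly convex function it alternates forever between two non-optimal points.

Section 2 defines the family of algorithms, and Section 3 works out the planar example. Section 4 proves the lower and upper bounds. Section 5 concludes and states what our results leave open.

## 2 Algorithms

**Definition 1 (Exact Rescaling).** An exact rescaling of $x$ is a point $\theta x$ with $\theta\in\arg\min_{\hat\theta}f(\hat\theta x)$.

This is the search of [1] with their damping parameter $\lambda_\theta=+\infty$, the setting of their experiments. The minimum may be taken over $\mathbb R$ or over $[0,\infty)$, and we assume that it is attained. In all our examples the minimizing $\theta$ is unique and positive, so neither this convention nor tie-breaking matters.

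A *schedule* consists of step sizes $\gamma_t>0$ and momentum weights $\beta_{t,s}\ge0$ for $0\le s<t$. It may depend on $L$ and $T$, but not otherwise on $f$.

> **Algorithm 1: Gradient method with exact rescaling**
>
> Set $w_0=v_0=0$. For $t=1,\dots,T$:
>
> Step 1 (gradient): $x_t=v_{t-1}-\gamma_t\nabla f(v_{t-1})$.
>
> Step 2 (search): $w_t=\theta_tx_t$, an exact rescaling of $x_t$.
>
> Step 3 (momentum): $v_t=w_t+\sum_{s<t}\beta_{t,s}(w_t-w_s)$.
>
> Return $w_T$.

If Step 2 is replaced by $w_t=x_t$, this family contains both Nesterov's method and the silver schedule. With Step 2 it contains RAPID-II, whose update is

$$v_t=w_t+\beta_t(w_t-w_{t-1}),\qquad \beta_t=\frac{\alpha_{t-1}-1}{\alpha_t}.\tag{3}$$

Here $\alpha_0=1$ and $\alpha_t=\frac12\big(1+\sqrt{1+4\alpha_{t-1}^2}\big)$, so that $\alpha_t=1/\eta_t$ in the notation of [1].

RAPID-I adds the term $\frac{\alpha_{t-1}}{\alpha_t}(x_t-w_t)$ to (3) and is outside the family. The proof of its bound $2L\|x^*\|^2/(T+1)^2$ in [1] needs only $f(w_t)\le f(x_t)$ from the search, so it applies to exact rescaling. Our results show that this extra term cannot be dropped.

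**Definition 2 (Runs).** An index $1\le t<T$ is a *momentum iteration* if $\sum_s\beta_{t,s}>0$. Let $t_1<\dots<t_{m-1}$ be these indices, and put $t_0=0$ and $t_m=T$. The $k$-th *run* is $\{t_{k-1}+1,\dots,t_k\}$. We write $k(t)$ for the number of the run containing $t$, and $\ell(t)$ for its length.

If $t$ and $t+1$ are in the same run, then $v_t=w_t$. For RAPID-II, $\beta_1=0$ and $\beta_t>0$ afterwards, so the runs are $\{1,2\},\{3\},\{4\},\dots$

## 3 Numerical Example

In this section we exhibit a cycle of RAPID-II that can be checked by hand. Cycles were used in a similar way to disprove convergence of the heavy-ball method in [14, 15].

### 3.1 Problem Settings

Take the four points

$$z_1=(0,60),\quad z_2=(2,80),\quad z_3=(0,125),\quad z_4=(3.4,\,119.99).$$

Each row of the table defines an affine function $c+\langle s,y-z\rangle$ of $y$ and lists its exact values at these points.

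| $z$ | $c$ | $s$ | at $z_1$ | at $z_2$ | at $z_3$ | at $z_4$ |
|---|---|---|---|---|---|---|
| $z_1$ | 1000 | $(0,-60)$ | **1000** | −200 | −2900 | −2599.4 |
| $z_2$ | 1 | $(-2,0)$ | 5 | **1** | 5 | −1.8 |
| $z_2$ | 1 | $(-5,-40)$ | 811 | **1** | −1789 | −1605.6 |
| $z_3$ | 6 | $(3.75,5)$ | −319 | −211.5 | **6** | −6.3 |
| $z_3$ | 6 | $(6,35)$ | −2269 | −1557 | **6** | −148.95 |
| $z_4$ | 0 | $(-0.4,0.01)$ | 0.7601 | 0.1601 | 1.4101 | **0** |

With $\mu=10^{-4}$, define

$$\varphi(y)=\max_{\text{rows}}\Big\{c+\langle s,y-z\rangle+\frac\mu2\|y-z\|^2\Big\},\qquad f(x)=\min_y\Big\{\varphi(y)+\frac12\|x-y\|^2\Big\}.\tag{4}$$

The function $f$ is the Moreau envelope of a $\mu$-strongly convex function. It is therefore 1-smooth and $\frac{\mu}{1+\mu}$-strongly convex, and

$$x-\nabla f(x)=z\iff x-z\in\partial\varphi(z).\tag{5}$$

### 3.2 Results

**Proposition 1.** *On the function (4), RAPID-II with $\gamma_t=1$ and exact rescaling has $w_t=(0,80)$ for odd $t$ and $w_t=(3,120)$ for even $t\ge2$. Neither point is optimal.*

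*Proof.* In each column, the bold entries exceed the others by more than $0.8$. At the four points, the quadratic terms in $\varphi$ are at most $\frac\mu2\,65^2<0.22$. Hence the rows active at $z_i$ are exactly those based at $z_i$, and $\partial\varphi(z_i)$ is the convex hull of their slopes.

Let $a=(0,80)$ and $b=(3,120)$. Then

$$a+\beta(a-b)-z_2=(-2-3\beta,\,-40\beta),\qquad b+\beta(b-a)-z_3=(3+3\beta,\,40\beta-5).$$

By (5), the gradient step acts as follows:

$$0\mapsto z_1,\qquad b\mapsto z_4,$$

$$a+\beta(a-b)\mapsto z_2\quad(0\le\beta\le1),\qquad b+\beta(b-a)\mapsto z_3\quad(\tfrac14\le\beta\le1).$$

In particular, $\nabla f(a)=(-2,0)$ is orthogonal to $a$, and $\nabla f(b)=(-0.4,0.01)$ is orthogonal to $b$. So $a$ and $b$ are not optimal, but each is the unique minimizer of $f$ on its line through the origin. The search thus sends $z_1$ and $z_3$ to $a$, and sends $z_2=\frac23b$ to $b$.

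It remains to check the momentum weights. We have $\beta_1=0$ and $\beta_2=0.28\ldots$. For $t\ge3$, the inequalities $2<\alpha_{t-1}<\alpha_t<\alpha_{t-1}+1$ give $\frac13<\beta_t<1$. Hence $w_1=a$ and $w_2=b$, and the claim follows by induction. ∎

## 4 Algorithm Analysis

In this section we prove the lower bound (Theorem 1) and show that it is sharp (Theorem 2). Replacing $f$ by $f/L$ and $\gamma_t$ by $L\gamma_t$, we take $L=1$ in all lemmas and proofs.

The lower bound uses two effects. Within a run, every search moves the iterate much farther out along a nearly flat valley. Later steps then barely turn the ray, so the step sizes do not accumulate. At the end of a run, momentum overshoots the valley, and the gradient there deflects the iterate into a new valley, where it starts again.

For a finite family of triples $(y_i,g_i,f_i)$, each consisting of a point, a gradient and a value, put

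$$Q_{i,j}=f_i-f_j-\langle g_j,y_i-y_j\rangle-\tfrac12\|g_i-g_j\|^2 .$$

**Lemma 1 (Interpolation [13, Theorem 4]).** *Let $0\le\mu<1$. There is a 1-smooth, $\mu$-strongly convex $f$ with $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ for all $i$ if and only if*

$$Q_{i,j}\ge\frac{\mu}{2(1-\mu)}\|y_i-y_j-g_i+g_j\|^2\qquad\text{for all }i,j.$$

Thus every 1-smooth convex function satisfies $Q_{i,j}\ge0$. Conversely, if $Q_{i,j}>0$ for all $i\ne j$, then a 1-smooth strongly convex interpolant exists.

The next definition records the inequalities that still constrain a run when its iterates move outward very fast. In the construction, $F_i$ will be the error and $q_i$ will be close to the negative gradient.

**Definition 3 (Profile).** Let $e$ be a unit vector. A *profile* for step sizes $h_1,\dots,h_{\ell-1}>0$ consists of vectors $q_1,\dots,q_\ell$ and numbers $F_1,\dots,F_\ell$ such that

$$F_i-F_j>h_i\langle q_i,q_j\rangle+\tfrac12\|q_i-q_j\|^2\qquad(i<j),\tag{6}$$

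$$\tfrac12\|q_i\|^2<F_i<\langle q_i,e\rangle-\tfrac12\|q_i\|^2\qquad(1\le i\le\ell).\tag{7}$$

By (6), a long step forces a large decrease only if later gradients are positively correlated with its own. We make this correlation negative until the error has fallen by about $h_i$ units. Doing so adds about $1/h_i$ units to the squared norms of the later gradients, so the total cost of a step is independent of its length. As in [7], a long step is given its own coordinate.

**Lemma 2 (Slow Profiles).** *For any $h_1,\dots,h_{\ell-1}>0$ there is a profile in $\mathbb R^{\ell+1}$ with $\langle q_i,e\rangle=\delta$ and $F_i>0.54\,\delta$ for all $i$, where $\delta=1/(100\ell)$.*

*Proof.* Put $h_\ell=1$ and $H_i=\min\{h_i,8\ell\}$. Set $\tau_1=0$, and for $j\ge2$ define

$$\Lambda_j(\tau)=\sum_{i<j}\frac8{H_i}\,\mathbf 1[\tau_i\le\tau<\tau_i+4H_i],\qquad \tau_j=\min\{\tau\ge\tau_{j-1}:\Lambda_j(\tau)\le1\}.$$

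The minimum exists because $\Lambda_j$ is a right-continuous step function with bounded support. For $2\le k\le j$ we have $\Lambda_j\ge\Lambda_k>1$ on $[\tau_{k-1},\tau_k)$. Therefore

$$\tau_j\le\int_0^\infty\Lambda_j(\tau)\,d\tau=32(j-1).\tag{8}$$

Let $e,e_1,\dots,e_\ell$ be orthonormal, let $I_j=\{i<j:\tau_j<\tau_i+4H_i\}$, and put

$$d_j=\sum_{i\in I_j}\sqrt{8/H_i}\;e_i,\qquad p_j=e+\sqrt{2H_j}\,e_j-d_j .$$

The choice of $\tau_j$ gives $\|d_j\|^2\le1$. Hence $\|p_j\|^2\le2+2H_j$ and $0\le\langle d_i,d_j\rangle\le1$. For $i<j$,

$$\langle p_i,p_j\rangle=1+\langle d_i,d_j\rangle-4\cdot\mathbf 1[i\in I_j].$$

If $i\in I_j$, this inner product lies in $[-3,-2]$, so

$$\|p_i\|^2+(h_i-1)\langle p_i,p_j\rangle\le(2+2h_i)-2h_i+3=5.$$

If $i\notin I_j$, it lies in $[1,2]$. In this case $4H_i\le\tau_j-\tau_i<32\ell$ by (8), so $H_i=h_i$ and

$$\|p_i\|^2+(h_i-1)\langle p_i,p_j\rangle\le(2+2h_i)+2h_i-1\le1+\tau_j-\tau_i.$$

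With $\sigma_j=6j+\tau_j$, both cases give

$$\sigma_j-\sigma_i>\|p_i\|^2+(h_i-1)\langle p_i,p_j\rangle\qquad(i<j).\tag{9}$$

Now set $q_j=\delta p_j$ and $F_j=\delta-\delta^2(\sigma_j+\frac12\|p_j\|^2)$. Then (6) is equivalent to (9), and the upper bound in (7) follows from $\sigma_j>0$. Since $\sigma_j\le38\ell-32$ and $\|p_j\|^2\le2+16\ell$, we have

$$\sigma_j+\|p_j\|^2<54\ell<1/\delta,\qquad \sigma_j+\tfrac12\|p_j\|^2<46\ell.$$

The first inequality gives the lower bound in (7), and the second gives $F_j>0.54\,\delta$. ∎

Next we choose a direction for each run. Let $\mathcal B$ be the closed unit ball of $\mathbb R^T$. Given unit vectors $u_1,\dots,u_m$, put $a_s=u_k$ if $s=t_k$ with $k\ge1$, and $a_s=0$ otherwise. Define

$$b_k=u_k+\sum_{s<t_k}\beta_{t_k,s}(u_k-a_s)\qquad(1\le k<m).\tag{10}$$

The vector $b_k$ depends only on $u_1,\dots,u_k$. If these are linearly independent, then so are $b_1,\dots,b_k$, and $\langle b_k,u_k\rangle>1$. In that case the points $b_1,\dots,b_k$ are distinct and lie outside $\mathcal B$.

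**Lemma 3 (Directions).** *There are linearly independent unit vectors $u_1,\dots,u_m\in\mathbb R^T$ and a $C^1$ convex function $\omega$ vanishing on $\mathcal B$ such that:*

*(a) $\langle u_1,u_k\rangle>0$ for all $k$;*

*(b) $u_{k+1}$ is a positive multiple of $b_k-\gamma_{t_k+1}\nabla\omega(b_k)$ for $k<m$;*

*(c) triples sampled from $\omega$ at two distinct points, not both in $\mathcal B$, have $Q>0$ in either order.*

*Proof.* Fix $u_1$. For arbitrary vectors $G_k$, consider the recursion that takes $u_{k+1}$ to be the normalization of $b_k-\gamma_{t_k+1}G_k$. If all $G_k=0$, each $b_k$ is $u_1$ times a number at least 1, and all $u_k$ equal $u_1$. By continuity, there is $\delta_0>0$ such that the recursion is well defined and satisfies (a) whenever all $\|G_k\|\le\delta_0$. Also $\|b_k\|\le M:=1+2\max_t\sum_s\beta_{t,s}$.

Let $c=\min\{\frac12,\delta_0/M\}$. Call $\omega$ *admissible* if it is $C^1$, vanishes on $\mathcal B$, and is $C^2$ outside $\mathcal B$ with $0\prec\nabla^2\omega\prec cI$ there. An example is $\frac c4\max\{\|y\|-1,0\}^2$. An admissible function is convex and $c$-smooth, and $\|\nabla\omega(y)\|\le\delta_0$ for $\|y\|\le M$. So the choice $G_k=\nabla\omega(b_k)$ gives (a) and (b).

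For (c), let $y,y'$ be the two points and put

$$D=\omega(y)-\omega(y')-\langle\nabla\omega(y'),y-y'\rangle.$$

The Hessian is positive definite on part of the segment $[y,y']$, so $D>0$. Lemma 1 applied to $2\omega$ gives $D\ge\|\nabla\omega(y)-\nabla\omega(y')\|^2$. Hence $Q\ge D/2>0$.

We obtain linear independence by induction. Suppose that $u_1,\dots,u_k$ are independent, that $k<m$, and that $u_{k+1}$ lies in their span. Since $k<T$, there is a unit vector $\nu$ orthogonal to this span. Choose a smooth function $\chi$ with $\nabla\chi(b_k)=\nu$ whose support is compact and avoids $\mathcal B$ and $b_1,\dots,b_{k-1}$. For small $\zeta>0$, the function $\omega+\zeta\chi$ is admissible. It produces the same $u_1,\dots,u_k$, and its $u_{k+1}$ has a nonzero component along $\nu$. ∎

**Lemma 4 (Realization).** *Fix a schedule. For each run, let $(q_t,F_t)$, with $t$ in that run, be a profile for the step sizes $h_t=\gamma_{t+1}$. Suppose that all profiles lie in one Euclidean space $E$, share the vector $e$, and satisfy $\langle q_t,e\rangle\le\kappa^2$ for some $\kappa>0$.*

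*Then there is a 1-smooth strongly convex $f$ on $E\oplus\mathbb R^T$ with $\|x^*\|^2=1+4\kappa^2$ on which every $\theta_t$ in Algorithm 1 is unique and positive, and $f(w_t)-f^*=F_t$ for $t=1,\dots,T$.*

*Proof.* We prescribe a trajectory with its gradients and values, and then apply Lemma 1.

*Step 1: limiting gradients.* Take $u_k$ and $\omega$ from Lemma 3, and extend $\omega$ to $E\oplus\mathbb R^T$ by letting it ignore the $E$-component. Put

$$x^*=e+2\kappa u_1,\qquad g_0=-\kappa u_1.$$

By (7), we can choose $F_0$ with

$$\max_{t\ge1}\big(F_t+\tfrac12\|q_t\|^2\big)<F_0-\tfrac12\kappa^2<\kappa^2.\tag{11}$$

By linear independence, there are $n_k\in\mathbb R^T$ with $\langle n_k,u_k\rangle=0$ and $\langle n_k,u_l\rangle=1$ for $l\ne k$. Put $\bar g_t=-q_t-\varepsilon n_{k(t)}$. For $\varepsilon=0$, the following hold by (6), (7) and (11):

$$F_s-F_t>\gamma_{s+1}\langle\bar g_s,\bar g_t\rangle+\tfrac12\|\bar g_s-\bar g_t\|^2\qquad(s<t\text{ in the same run}),\tag{12}$$

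$$\tfrac12\|\bar g_t\|^2<F_t<-\langle\bar g_t,x^*\rangle-\tfrac12\|\bar g_t\|^2,\qquad F_t+\tfrac12\|\bar g_t-g_0\|^2<F_0.\tag{13}$$

Fix $\varepsilon>0$ small enough that they still hold. Then $\bar g_t\ne0$ by (13). Moreover, $\langle\bar g_t,u_l\rangle$ equals $0$ for $l=k(t)$ and $-\varepsilon$ otherwise.

*Step 2: the trajectory.* Let $\rho$ be large. All limits below are for $\rho\to\infty$ with everything else fixed. Put

$$r=\rho^T,\qquad r_t=\rho^{\,T-t_{k(t)}+t}.$$

Thus $r_t\to\infty$, the radius $r_t$ grows by the factor $\rho$ at each step within a run, and $r_t=r$ at the end of every run.

Starting from $w_0=v_0=0$ and $G_0=g_0$, define

$$x_t=v_{t-1}-\gamma_tG_{t-1},\qquad\theta_t=r_t/\|x_t\|,\qquad w_t=\theta_tx_t,$$

with $v_t$ as in Algorithm 1. Let $g_t$ be the orthogonal projection of $\bar g_t$ onto $w_t^\perp$, so that

$$\langle g_t,w_t\rangle=0.\tag{14}$$

Set $G_t=r\nabla\omega(v_t/r)$ at momentum iterations, and $G_t=g_t$ otherwise.

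We claim that $x_t\ne0$ for large $\rho$, and that

$$w_t/r_t\to u_{k(t)},\qquad g_t\to\bar g_t,\qquad v_{t_k}/r\to b_k\quad(1\le k<m).\tag{15}$$

The second limit follows from the first because $\bar g_t\perp u_{k(t)}$. The third follows from (10), because the first gives $w_s/r\to a_s$.

We prove the first limit by induction, starting from $x_1=\gamma_1\kappa u_1$. If $t$ and $t+1$ are in the same run, then

$$x_{t+1}/r_t=(w_t-\gamma_{t+1}g_t)/r_t\to u_{k(t)}.$$

This also shows that $\theta_{t+1}/\rho\to1$. If $t=t_k$, then $x_{t+1}/r\to b_k-\gamma_{t+1}\nabla\omega(b_k)$, which is a positive multiple of $u_{k+1}$. This proves the claim.

*Step 3: interpolation.* Consider the triples

$$(x^*,0,0),\qquad(w_t,g_t,F_t)\quad(0\le t\le T),\qquad\big(v_{t_k},\,G_{t_k},\,r^2\omega(v_{t_k}/r)\big)\quad(1\le k<m).$$

We index the first by $*$ and those of the second kind by $t$, and call the rest *momentum triples*. We show that $Q>0$ for every ordered pair of different triples when $\rho$ is large.

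(i) *Pairs containing a momentum triple.* Divide all points and gradients by $r$ and all values by $r^2$. This divides $Q$ by $r^2$. By (15), the $k$-th momentum triple then converges to the triple of $\omega$ at $b_k$. Every other triple converges to a triple $(y,0,0)$ with $y\in\mathcal B$, which is also sampled from $\omega$. The $b_k$ are distinct and outside $\mathcal B$, so $Q/r^2$ has a positive limit by Lemma 3(c).

(ii) *Indices $s<t$ in the same run.* Unrolling $w_j=\gamma_{j+1}g_j+w_{j+1}/\theta_{j+1}$ for $s\le j<t$ gives

$$w_s=\gamma_{s+1}\bar g_s+w_t/\Theta+o(1),\qquad\Theta=\theta_{s+1}\cdots\theta_t\to\infty.$$

Take the inner product with $g_t$ and with $g_s$, and use (14). This gives

$$\langle g_t,w_s\rangle\to\gamma_{s+1}\langle\bar g_s,\bar g_t\rangle,\qquad\langle g_s,w_t\rangle/\Theta\to-\gamma_{s+1}\|\bar g_s\|^2<0.$$

By the first limit and (12), $Q_{s,t}$ has a positive limit. By the second, $Q_{t,s}\to+\infty$.

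(iii) *Indices $s,t\ge1$ in different runs.* Here

$$Q_{s,t}=-\langle g_t,w_s\rangle+O(1)=r_s(\varepsilon+o(1))\to+\infty.$$

(iv) *Pairs containing $0$ or $*$.* Let $t\ge1$. By Lemma 3(a),

$$Q_{t,0}=\kappa\langle u_1,w_t\rangle+O(1)\to+\infty.$$

By (13) and (14), the following three quantities have positive limits:

$$Q_{0,t}=F_0-F_t-\tfrac12\|g_t-g_0\|^2,\qquad Q_{t,*}=F_t-\tfrac12\|g_t\|^2,$$

$$Q_{*,t}=-F_t-\langle g_t,x^*\rangle-\tfrac12\|g_t\|^2.$$

Finally, $Q_{0,*}=F_0-\frac12\kappa^2$ and $Q_{*,0}=\frac32\kappa^2-F_0$ are positive by (11).

*Step 4: the function.* There are finitely many pairs, so one large $\rho$ works for all of them. Lemma 1 then gives a 1-smooth strongly convex interpolant $f$. Its minimizer is $x^*$, with $f^*=0$, and $\nabla f(v_t)=G_t$ for $t<T$. By (14) and strict convexity, $w_t$ is the unique minimizer of $f$ on the line $\mathbb Rx_t$. Hence Algorithm 1 follows exactly the prescribed trajectory. ∎

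**Theorem 1.** *For every $L>0$, $T\ge1$ and schedule, there is an $L$-smooth strongly convex $f$ on $\mathbb R^{2T+1}$, with $x^*\ne0$, on which every $\theta_t$ in Algorithm 1 is unique and positive and*

$$f(w_t)-f^*\ge\frac{L\|x^*\|^2}{200\,\ell(t)}\qquad(t=1,\dots,T).$$

*In particular, $\min_{1\le t\le T}f(w_t)-f^*$ is at least $L\|x^*\|^2/(200T)$ for every schedule. It is at least $L\|x^*\|^2/400$ for RAPID-II with any positive step sizes.*

*Proof.* Apply Lemma 2 to each run inside $E=\mathbb R^{T+1}$, and then Lemma 4 with $\kappa=1/10$. We get $\|x^*\|^2=1.04$ and

$$f(w_t)-f^*>\frac{0.0054}{\ell(t)}>\frac{1.04}{200\,\ell(t)}.\qquad∎$$

**Theorem 2.** *Let $\gamma_t=1/L$ for all $t$.*

*(a) For any momentum weights and every $L$-smooth convex $f$,*

$$f(w_T)-f^*\le\frac{L\|x^*\|^2}{\ell(T)}.$$

*(b) Without momentum, there is an $L$-smooth strongly convex $f$ with $x^*\neq0$ and*

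$$f(w_T)-f^*\ge\Big(1-\frac{10}{\sqrt T}\Big)\frac{L\|x^*\|^2}{T}.$$

*Proof.* (a) We combine the orthogonality argument of Gao and Petrova [10] with Lemma 1, which sharpens its constant. Let $R=\|x^*\|$. If $R=0$, then $f(w_T)\le f(0)=f^*$, so assume $R>0$. Put

$$g_t=\nabla f(w_t),\qquad\psi_t=f(w_t)-f^*+\tfrac12\|g_t\|^2.$$

Under either convention for the search, $\langle g_t,w_t\rangle=0$ and $\langle g_t,x_t\rangle\ge0$. The inequalities $Q_{t,*}\ge0$ and $Q_{*,t}\ge0$ give

$$\|g_t\|^2\le\psi_t\le-\langle g_t,x^*\rangle\le R\|g_t\|.$$

Hence $\psi_t\le R^2$ for every $t$.

If $t$ and $t+1$ are in the same run, then $w_t=x_{t+1}+g_t$, and $Q_{t,t+1}\ge0$ gives

$$f(w_t)-f(w_{t+1})\ge\langle g_{t+1},g_t\rangle+\tfrac12\|g_t-g_{t+1}\|^2=\tfrac12\|g_t\|^2+\tfrac12\|g_{t+1}\|^2.$$

Therefore $\psi_{t+1}\le\psi_t-\|g_t\|^2\le\psi_t-\psi_t^2/R^2$. Unless $\psi_T=0$, the quantity $1/\psi_t$ is at least $1/R^2$ at the start of the last run and grows by at least $1/R^2$ at each step. Thus $\psi_T\le R^2/\ell(T)$.

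(b) Let $N=\sqrt T$ and $c=N^2/(N+2)^2$, and put $\delta_i=c/(N+i-1)$ for $i\ge1$. Since

$$c<\frac{(N+i-1)^2}{(N+i)(N+i+1)},$$

we have $\delta_i^2<\delta_{i+1}-\delta_{i+2}$. Set $q_i=\delta_ie$ and $F_i=\delta_{i+1}-\frac12\delta_i^2$.

For $h_i=1$, condition (6) reads $\delta_{i+1}-\delta_{j+1}>\delta_i^2$, and (7) reads $\delta_i^2<\delta_{i+1}<\delta_i$. Both hold, and also $F_T>\delta_{T+2}$. Lemma 4 with $\kappa^2=1/N$ now gives

$$\frac{f(w_T)-f^*}{\|x^*\|^2}>\frac{c}{(T+N+1)(1+4/N)}\ge\frac{1}{T(1+2/N)^3(1+4/N)}\ge\frac{1-10/N}{T}.\qquad∎$$

## 5 Conclusion

In this paper, we determined the optimal worst-case rate of gradient methods that rescale exactly after each step and use predetermined positive step sizes and nonnegative momentum on the rescaled iterates. The optimal error lies between $L\|x^*\|^2/(200T)$ and $L\|x^*\|^2/T$. Long steps gain at most a constant factor, and each use of momentum resets the worst-case guarantee. RAPID-II can therefore stall, and it can even cycle in the plane. RAPID-I keeps its $O(1/T^2)$ rate because it remembers the point from before the search.

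Three questions remain open. First, Theorem 1 uses iterates far larger than $\|x^*\|$, so some acceleration by long steps may survive under a bound on the initial sublevel set. Second, we treat the exact search, and not the damped search $\lambda_\theta=1/L$ for which the theorems of [1] are stated. Third, our examples are not LASSO or SVM problems, so they do not decide whether RAPID-II converges on those classes.
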